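# How Many Triangle Inequalities Make a Metric? A Sharp Threshold at Distortion Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Distances produced by classifiers often obey nearly all triangle inequalities, and fast distance learning methods enforce only some of them. We ask when this makes the distances approximately a metric. We allow any symmetric nonnegative dissimilarity on $N$ items, with no bound on its range. We seek a metric that agrees with it within a factor $\alpha$ on all but a small fraction $\varepsilon$ of the pairs. The answer changes abruptly at $\alpha=2$. For $\alpha\ge2$, the fraction of violated triangles that can be tolerated is $\Theta(\varepsilon^2)$. A closed formula with $O(1/\varepsilon)$ random landmarks gives the metric, and it extends to unseen items. For $1<\alpha<2$, the tolerable fraction is the bound in the triangle removal lemma, up to rescaling $\varepsilon$ by a factor that depends on $\alpha$. It is therefore independent of $N$, but smaller than every power of $\varepsilon$. We then bound the number of triangles that must be enforced when they are fixed before the data are seen and $N$ is large. For $\alpha=1$ almost all are needed. For $1<\alpha<2$ the number is $N^2$ times a superpolynomial function of $1/\varepsilon$. For $\alpha\ge2$ it is $N^2\,\mathrm{poly}(1/\varepsilon)$, and for $\alpha\ge10$ it is $N^2/\varepsilon$ up to a logarithm.

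## 1 Introduction

Clustering and retrieval often begin with a table of dissimilarities that has no vector space behind it. The triangle inequality is then the main structure available for relating one pair of images to another. Biswas and Jacobs [5] used it to propagate must-link and can't-link constraints, by solving a quadratic program (QP) for the nearest metric that satisfies them.

Their method rests on two ideas. The first is that real dissimilarities are nearly metrics, because few of their triangles are violated. For example, they report that 99.98% of the inequalities hold for a face classifier on Pubfig. The second is that a small subset of the $\Theta(N^3)$ inequalities can stand in for all of them. They prove a guarantee for one supervised pair added to an exact metric, and they leave the treatment of unseen images for future work.

Both ideas need justification. Suppose that we check many random triples in a large collection of faces and find very few violations. Each violation involves three pairs, and there are far more triples than pairs. A vanishing fraction of the triples can therefore force changes in a constant fraction of the table. In addition, a long path can contradict a direct distance, and the distances may span arbitrarily many scales.

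Our main contribution is to determine how far these ideas are valid. We let a metric differ from the table by a factor $\alpha$, called the distortion, and we let it fail on a fraction $\varepsilon$ of the pairs.

- **At distortion 2, few violations suffice.** If a fraction $v$ of the triples is violated, some metric fits all but a fraction $\sqrt{8v}$ of the pairs. The square root is optimal for every distortion.
- **Below 2, the problem is equivalent to triangle removal.** A guarantee independent of $N$ and of the range of the distances holds for every $\alpha>1$. For $\alpha<2$ its rate is that of the Ruzsa–Szemerédi lemma, which is not polynomial.
- **The same threshold governs enforcement.** A fixed set of $N^2\,\mathrm{poly}(1/\varepsilon)$ triangles can force distortion $\alpha$ exactly when $\alpha\ge2$.

We obtain two consequences for the setting of [5]. First, we give an out of sample formula that always returns an exact metric. Second, for bounded inputs and any fixed mean squared accuracy, the QP needs only $O(N^2)$ fixed triangles in addition to those that contain a supervised pair. The input need not be a metric, and any feasible set of supervised pairs is allowed.

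## 2 Related Work

Metric nearness was studied by the authors of [8], who gave triangle fixing algorithms. Later methods scale further by projections and active sets [17, 20]. The authors of [15] showed that the triangles containing an edge of a graph describe the metric cone restricted to that graph. We need control of nearly all pairs, including those outside the graph.

The authors of [12] cite the observation of [5] as motivation for repairing a table by changing few entries. Approximation algorithms for this problem appear in [9, 10]. The work closest to ours is on testing whether a table is exactly a metric [4, 10, 18], which is our case $\alpha=1$. For fixed small $\varepsilon$, nonadaptive testing takes $\Theta(N^{2/3})$ queries, so no guarantee independent of $N$ is possible there. The lower bound in [4] uses Behrend's construction. Fan [10], extending the bounded-range result of Tan and Teske [18], showed that a table far from every metric has many edge-disjoint violated triangles. We use this theorem in one step. It gives order $N^2$ violations, whereas we need order $N^3$.

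Zatitskiy and Petrov [21] showed that a function obeying almost every triangle inequality can be corrected on a null set. For tables with a fixed finite set of values, qualitative repair follows from general results on hereditary properties [3]. These results give neither a polynomial rate nor a threshold in the distortion.

The triangle removal lemma is due to Ruzsa and Szemerédi [16]; see [2, 11] for bounds. Encoding the triangles of a graph as metric violations is a familiar reduction [19]. Bounding distances through random landmarks, while giving up on each point's nearest neighbors, comes from work on beacons and embeddings with slack [1, 14]. Our formula combines these bounds with the pair's own dissimilarity. We also use the $\varepsilon$-net theorem [6, 13].

## 3 Our Approach

We define the quantities of interest in Section 3.1. Section 3.2 gives our constructions, and Section 3.3 states their guarantees together with lower bounds.

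### 3.1 Problem Formulation

Let $\mathcal U$ be a set of $N$ images. A *dissimilarity* is a symmetric function $D:\mathcal U^2\to[0,\infty)$ with $D(x,x)=0$. The *excess* of three numbers is the largest minus the sum of the other two. A triple of images is *violated* if its three dissimilarities have positive excess. A triple with a repeated image is never violated. A *metric* is a dissimilarity with no violated triple. As in [5], distinct images may be at distance zero.

A metric $d$ *$\alpha$-fits* a pair if
$$d(x,y)\le D(x,y)\le\alpha\,d(x,y).$$
For independent uniform images $x,y,z$, put
$$v(D)=\Pr[\{x,y,z\}\text{ is violated}],\qquad e_\alpha(D)=\min_{d\text{ metric}}\Pr[d\text{ does not }\alpha\text{-fit }(x,y)].$$
The fraction of violations that can be tolerated is
$$\delta_\alpha(\varepsilon)=\inf\{v(D):e_\alpha(D)>\varepsilon\},$$
where the infimum is over all $N$ and all $D$.

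We say that $D$ *obeys* a set $T$ of triples if it violates none of them. Let $t_\alpha(N,\varepsilon)$ be the least size of a set $T$ such that every $D$ obeying $T$ has $e_\alpha(D)\le\varepsilon$. One set must work for every $D$, because an optimizer chooses its output after seeing the constraints.

We compare these quantities with the *triangle removal function*
$$\Delta(\varepsilon)=\inf\frac{6\cdot\#\{\text{triangles of }H\}}{n^3}.$$
This infimum is over all $n$ and all $n$-vertex graphs $H$ with at least $\varepsilon n^2$ edge-disjoint triangles. The removal lemma says that $\Delta(\varepsilon)>0$ [16], and $1/\Delta(\varepsilon)$ is at most a tower of twos of height $O(\log(1/\varepsilon))$ [11]. In the other direction [2, 16],
$$\Delta(\varepsilon)\le\varepsilon^{\Omega(\log(1/\varepsilon))}.\tag{1}$$

Finally, we recall the QP of [5]. It takes an initial dissimilarity $d_I$, must-link pairs $\mathcal M$, can't-link pairs $\mathcal C$ and thresholds $U,L$:
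$$\min_{d\text{ metric}}\ \sum_{\{x,y\}\notin\mathcal M\cup\mathcal C}(d(x,y)-d_I(x,y))^2\quad\text{subject to } d\le U\text{ on }\mathcal M,\ \ d\ge L\text{ on }\mathcal C.\tag{2}$$

### 3.2 Landmark Repair and Graph Based Sampling

**Repair.** Choose landmarks $z_1,\dots,z_s$, and let $\rho(x)=\min_iD(x,z_i)$. For $x\ne y$ define
$$\ell(x,y)=\max\Big\{\rho(x),\ \rho(y),\ \max_i|D(x,z_i)-D(y,z_i)|\Big\},$$
$$u(x,y)=\min_i\big(D(x,z_i)+D(y,z_i)\big).$$
The repaired distance is $d(x,x)=0$ and
$$d(x,y)=\max\Big\{\ell(x,y),\ \tfrac12\min\{D(x,y),u(x,y)\}\Big\}.\tag{3}$$
It takes $2s+1$ evaluations of $D$ and no optimization. Adding a new image changes no earlier distance.

More generally, a *landmark rule* computes $d(x,y)$, for $x\neq y$, from the matrix of $D$ on $x,y,z_1,\dots,z_s$. It must return a metric for every $D$ and every choice of landmarks.

**Sampling.** Our basic sample consists of uniformly random triples. Our smallest sample has two parts. We fix a sparse expanding graph $X$ on the images and take every triple that contains an edge of $X$. We then add random triples. The first part forces most of $D$ to be determined approximately by a small amount of data. This limits the ways in which $D$ can evade the second part.

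### 3.3 Theoretical Analysis

Throughout, $\varepsilon$ and $\gamma$ are positive and below a sufficiently small absolute constant. The constants in $O$, $\Omega$ and $\Theta$ are absolute. All proofs are in the supplementary material that follows the references.

**Theorem 1 (few violations).**

I. *If $\alpha\ge2$, every dissimilarity satisfies $e_\alpha(D)\le\sqrt{8v(D)}$, and $\delta_\alpha(\varepsilon)=\Theta(\varepsilon^2)$.*

II. *If $1<\alpha<2$, then*
$$\Delta(\varepsilon')\le\delta_\alpha(\varepsilon)\le\Delta(3\varepsilon),\qquad\text{where }\varepsilon'=\frac{(\alpha-1)^6\,\varepsilon}{2\cdot10^6}.$$

III. *$\delta_1(\varepsilon)=0$.*

Part III also follows from the testing lower bound of [18]. We include it to complete the picture.

**Theorem 2 (fixed samples).** *Let $N$ be sufficiently large in terms of $\varepsilon$.*

I. *If $\alpha\ge2$, then $\Omega(N^2/\varepsilon)\le t_\alpha(N,\varepsilon)\le O(N^2\varepsilon^{-2}\log(1/\varepsilon))$.*

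II. *If $\alpha\ge10$, then $t_\alpha(N,\varepsilon)=O(N^2\varepsilon^{-1}\log(1/\varepsilon))$.*

III. *If $1<\alpha<2$, then, with $\varepsilon'$ as above,*
$$\frac{\varepsilon N^2}{5\Delta(6\varepsilon)}\le t_\alpha(N,\varepsilon)\le O\Big(\frac{N^2}{\Delta(\varepsilon')}\log\frac1{\Delta(\varepsilon')}\Big).$$

IV. *$t_1(N,\varepsilon)\ge(1-13\varepsilon)\binom N3$.*

The next theorem concerns images that were not available when the landmarks were chosen.

**Theorem 3 (unseen images).**

I. *Eq. 3 defines a metric for every dissimilarity and every choice of landmarks. Suppose that $D$ is measurable on an arbitrary probability space, and that the landmarks and $x,y$ are drawn independently. Then Eq. 3 fails to 2-fit $(x,y)$ with probability at most $s\,v(D)+2/(s+1)$.*

II. *Let $1\le\alpha<2$. Suppose that a landmark rule with $s$ independent uniform landmarks fails to $\alpha$-fit a uniform pair with probability at most $\varepsilon$ whenever $D$ is a finite metric. Then $s\ge(1/\varepsilon)^{\Omega(\log(1/\varepsilon))}$.*

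For a set $T$ of triples, the *sampled QP* is Eq. 2 with the metric condition relaxed. The dissimilarity need only obey $T$ and the triples that contain a supervised pair. Let $d_F$ and $d'_F$ be optimal solutions of the full and sampled programs.

**Theorem 4 (the quadratic program).** *There is a set $T$, depending only on $N$ and $\gamma$, such that*
$$\sum_{\{x,y\}\notin\mathcal M\cup\mathcal C}(d_F(x,y)-d'_F(x,y))^2\le\gamma N^2$$
*for every feasible instance of Eq. 2 with $d_I\le1$ and $L\le1$. Its size is $O(N^2\delta^{-1}\log(1/\delta))$, where $\delta=\Delta(c\gamma^8)$ and $c>0$ is absolute. For $N$ large in terms of $\gamma$, every such set has at least $4\gamma N^2/\Delta(126\gamma)$ triples.*

## 4 Discussion of Results

Our results are theoretical, and we report no experiments. Table 1 summarizes the regimes.

| Distortion | Tolerable violations | Fixed triangles to enforce |
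|---|---|---|
| $\alpha=1$ | no positive fraction | almost all |
| $1<\alpha<2$ | triangle removal rate | $N^2\times$ superpolynomial in $1/\varepsilon$ |
| $2\le\alpha<10$ | $\Theta(\varepsilon^2)$ | $N^2\,\mathrm{poly}(1/\varepsilon)$ |
| $\alpha\ge10$ | $\Theta(\varepsilon^2)$ | $N^2/\varepsilon$, up to a logarithm |

Table 1: Fitting all but a fraction $\varepsilon$ of the pairs, for large $N$.

- **The data of [5].** If 99.98% of the inequalities hold, then $v\le0.0006$, since each triple carries three inequalities. With 57 landmarks, Eq. 3 then 2-fits more than 93% of the pairs in expectation. For the leaf data, where 97.48% hold, our worst-case bound is weak.
- **Testing.** Checking $O(1/\delta_\alpha(\varepsilon))$ random triples distinguishes metrics from tables with $e_\alpha>\varepsilon$. Thus every distortion above 1 removes the dependence on $N$ found in [4, 10, 18]. At distortion 2, $O(1/\varepsilon^2)$ queries suffice.
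- **Limitations.** The exceptional pairs may include each image's closest neighbors. The constant in Theorem 4 is too large for practical use. Our lower bounds on samples concern triangles fixed in advance, so they do not apply to the data-dependent choice made in [5].

## 5 Conclusion

Obeying most triangle inequalities makes a dissimilarity close to a metric on most pairs, at every distortion above 1. The rate is polynomial exactly when the distortion is at least 2. The same threshold separates polynomial from superpolynomial cost for fixed samples of triangles and for landmark rules. The exact power of $\varepsilon$ in $t_\alpha$ remains open for $2\le\alpha<10$. We have not optimized the constant 10.

## Supplementary Material

### A Distortion two

Fix the landmarks. Call a pair $x\ne y$ *good* if no triple $\{x,y,z_i\}$ is violated and $D(x,y)\ge\max\{\rho(x),\rho(y)\}$. Call the other pairs of distinct images *bad*.

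**Lemma 1.** *Eq. 3 defines a metric that 2-fits every good pair. For independent random landmarks and $x,y$, the pair $(x,y)$ is bad with probability at most $s\,v(D)+2/(s+1)$.*

*Proof.* Let $x,y,w$ be distinct, and put $S=\ell(x,y)+\ell(y,w)$. Each term in the definition of $\ell(x,w)$ is at most $S$, so $\ell(x,w)\le S$.

Let $z$ be a landmark with $D(y,z)=\rho(y)$. Both $\ell(x,y)$ and $\ell(y,w)$ are at least $\rho(y)$. Hence
$$u(x,w)\le D(x,z)+D(w,z)\le2\rho(y)+S\le2S.$$
It follows that $d(x,w)\le S\le d(x,y)+d(y,w)$.

A good pair has $\ell\le D\le u$. Therefore $d=\max\{\ell,D/2\}$ lies between $D/2$ and $D$.

Some triple $\{x,y,z_i\}$ is violated with probability at most $s\,v(D)$. If $D(x,y)<\rho(x)$, then $y$ is the unique closest to $x$ among $y,z_1,\dots,z_s$. By symmetry this has probability at most $1/(s+1)$. The same holds with $x$ and $y$ exchanged. ∎

This proves Theorem 3.I. If $v=v(D)>0$, take $s=\lfloor\sqrt{2/v}\rfloor$. Then
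$$\text{some choice of landmarks makes at most a fraction }\sqrt{8v}\text{ of the pairs bad.}\tag{4}$$
If $v=0$, the finite table is already a metric. So for $\alpha\ge2$ we have $e_\alpha(D)\le\sqrt{8v(D)}$ and $\delta_\alpha(\varepsilon)\ge\varepsilon^2/8$. The matching example is in Section D.

### B Distortion below two

For a path $P$, let $D(P)$ be the sum of $D$ over its edges. An *$\alpha$-broken cycle* in a graph consists of an edge $xy$ and a path $P$ from $x$ to $y$, with at least two edges, such that $D(x,y)>\alpha D(P)$.

**Lemma 2.** *If a graph on $\mathcal U$ has no $\alpha$-broken cycle, some metric $\alpha$-fits all its edges.*

*Proof.* Take shortest-path distances with edge lengths $D$, truncated at $\max D$. On an edge $xy$ this distance is at most $D(x,y)$. Every path from $x$ to $y$ has length at least $D(x,y)/\alpha$, and $\max D$ is at least this large too. ∎

We use the following result. It is needed only for the lower bound in Theorem 1.II and for the upper bounds derived from it in Theorems 2.III and 4.

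**Fact (Fan [10, inequality (1)]).** *Let $\mathcal F$ be a maximal family of edge-disjoint violated triples of a dissimilarity. Then some metric, with zero distances allowed, differs from the dissimilarity on at most $19|\mathcal F|$ pairs.*

*Proof of the lower bound in Theorem 1.II.* Put $\eta=\alpha-1$, and suppose that $e_\alpha(D)>\varepsilon$. We must show that $v(D)\ge\Delta(\varepsilon')$.

A disjoint union of $\lfloor1/(9\varepsilon')\rfloor$ triangles shows that $\Delta(\varepsilon')\le72\varepsilon'^2\le\varepsilon^2/32$. We may therefore assume $v(D)\le\varepsilon^2/32$. By (4), choose landmarks for which at most a fraction $\varepsilon/2$ of the pairs is bad. Let $G$ be the graph of good pairs.

*Step 1: each broken cycle has a single scale.* Let $(xy,P)$ be an $\alpha$-broken cycle of $G$. Let $w$ be any vertex of $P$, and let $z$ be its nearest landmark. Along a good edge, $D(\cdot,z)$ changes by at most the length of that edge. Since $xy$ is also good,
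$$\alpha D(P)<D(x,y)\le D(x,z)+D(y,z)\le D(P)+2\rho(w).$$
Every edge of $P$ at $w$ has length at least $\rho(w)$. Thus
$$\tfrac\eta2D(P)<\rho(w)\le D(P)\qquad\text{for every vertex }w\text{ of }P.\tag{5}$$
In particular $D(P)>0$, and every edge of $P$ is longer than $\eta D(P)/2$. So $P$ has fewer than $2/\eta$ edges, and the cycle has fewer than $3/\eta$.

*Step 2: separating the scales.* Take a maximal family of edge-disjoint $\alpha$-broken cycles in $G$, and let $h$ be its size. Delete their edges and apply Lemma 2. This gives
$$\varepsilon<\frac\varepsilon2+\frac{6h}{\eta N^2},\qquad\text{so}\qquad h>\frac{\varepsilon\eta N^2}{12}.$$

Give a cycle *scale* $j\in\mathbb Z$ if $2^{j-1}<D(P)\le2^j$. Let $S_j$ be the set of vertices on cycles of scale $j$ in the family. By (5), $\eta2^{j-2}<\rho\le2^j$ on $S_j$.

Put $J=\lceil\log_2(4/\eta)\rceil\le4/\eta$. Sets $S_j$ whose indices differ by at least $J$ are disjoint. Keep only the scales in the residue class modulo $J$ that has the most cycles. At least $\varepsilon\eta^2N^2/48$ cycles remain.

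*Step 3: rounding.* Put $K=\lceil8/\eta^2\rceil\le9/\eta^2$ and $a_j=\eta^22^{j-2}$. On all pairs in $S_j$ define
$$D_j=\min\{\lceil D/a_j\rceil,\ K\}.$$
This rounding is nondecreasing and subadditive. Hence every triple violated by $D_j$ is violated by $D$.

A cycle of scale $j$ has $2/\eta^2<D(P)/a_j\le4/\eta^2$. Therefore
$$D_j(P)<\frac{D(P)}{a_j}+\frac2\eta<\frac{\alpha D(P)}{a_j}\le\min\Big\{\frac{D(x,y)}{a_j},K\Big\}\le D_j(x,y).$$
Every metric on $S_j$ must consequently differ from $D_j$ on an edge of each such cycle. Apply the Fact to each $D_j$. In total we obtain at least $\varepsilon\eta^2N^2/(48\cdot19)$ edge-disjoint triples, each violated by its $D_j$.

*Step 4: passing to a graph.* Order each of these triples as $(x,y,w)$, with $xw$ its longest side. Its *type* is $(D_j(x,y),D_j(y,w))\in\{0,\dots,K-1\}^2$. Let $(p,q)$ be the most common type.

Assign the images independently and uniformly to parts $V_1,V_2,V_3$. For some assignment, at least $1/27$ of the triples of this type have $x\in V_1$, $y\in V_2$ and $w\in V_3$.

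Define a graph $H$ on $\mathcal U$ whose edges lie inside the retained sets $S_j$. Within $S_j$, join

- $V_1$ to $V_2$ where $D_j=p$;
- $V_2$ to $V_3$ where $D_j=q$;
- $V_1$ to $V_3$ where $D_j>p+q$.

The sets $S_j$ are disjoint, so every triangle of $H$ lies in one of them. It is violated by $D_j$, and hence by $D$. The number of edge-disjoint triangles in $H$ is at least
$$\frac{\varepsilon\eta^6N^2}{48\cdot19\cdot81\cdot27}\ge\varepsilon'N^2.$$
By the definition of $\Delta$, we have $v(D)\ge\Delta(\varepsilon')$. ∎

### C Constructing the samples

**Lemma 3.** *Attach at most nine linear forms on $\mathbb R^p$ to each triple. For $\theta\in\mathbb R^p$, let $R_\theta$ consist of the triples with some form positive at $\theta$. Let $0<\delta,\beta\le1/2$. With probability at least $1-\beta$, a uniform random sample of*
$$O\big(\delta^{-1}(p\log(1/\delta)+\log(1/\beta))\big)$$
*triples meets every $R_\theta$ that contains at least $\delta\binom N3$ triples.*

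*Proof.* Homogeneous halfspaces have VC dimension $p$. By Sauer's lemma, the sets $R_\theta$ cut out at most $(9en/p)^p$ subsets of any $n\ge p$ triples. At $n=8p$ this is less than $2^n$, so their VC dimension is below $8p$. The claim is now the $\varepsilon$-net theorem [6, 13]. ∎

*Upper bounds in Theorem 2.I and 2.III.* Let $\theta$ be the table $D$, so that $p=\binom N2$. Attach to each triple the three forms that express its violation. Apply Lemma 3 with $\beta=1/2$, and with $\delta=\varepsilon^2/8$ or $\delta=\Delta(\varepsilon')$ respectively. Every $D$ that obeys the resulting sample has $v(D)<\delta\le\delta_\alpha(\varepsilon)$. Thus $e_\alpha(D)\le\varepsilon$. ∎

*Proof of Theorem 2.II.* We construct a sample of the stated size that forces $e_{10}(D)\le22\varepsilon$. Rescaling $\varepsilon$ then gives the claim. Put $m=\lceil\varepsilon N\rceil\le2\varepsilon N$.

*Step 1: the graph.* There is a graph $X$ with $O(N\varepsilon^{-1}\log(1/\varepsilon))$ edges that has an edge between any two disjoint sets of $m$ images. To see this, include each edge independently with probability $3\ln(e/\varepsilon)/m$. The probability that some two sets have no edge between them is at most
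$$\binom Nm^2e^{-3m\ln(e/\varepsilon)}\le e^{-m}<\tfrac12.$$
The number of edges is at most twice its mean with probability at least $1/2$.

Let $T_1$ consist of all triples that contain an edge of $X$. It has the required size. From now on, $D$ obeys $T_1$.

*Step 2: a short description of $D$.* For each image $x$, let $Z_x$ be a set of $m$ images nearest to $x$, and let $r(x)=\max_{z\in Z_x}D(x,z)$. Let $Q_x$ consist of the images outside $Z_x$ that have no $X$-neighbor in $Z_x$. Then $|Q_x|<m$.

For $z\in Z_x$, put $F_x(z)=0$. For $z\notin Z_x\cup Q_x$, put $F_x(z)=D(z,z')$, where $z'$ is the first $X$-neighbor of $z$ in $Z_x$ in a fixed order. The triple $\{z,z',x\}$ is not violated. So in both cases
$$|F_x(z)-D(x,z)|\le r(x).\tag{6}$$
Once the sets $Z_x$ are given, $F$ depends only on the values of $D$ on $X$.

*Step 3: the random triples.* Call a pair $xy$ *reliable* if there are at most $3m$ images $z$ for which the excess of $\{x,y,z\}$ is greater than $2r(x)+2r(y)$. Put $b=\lceil\varepsilon N^2\rceil$. We choose $T_2$ so that every $D$ obeying $T_1\cup T_2$ has fewer than $b$ unreliable pairs.

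Fix the sets $(Z_x)$ and a set $B$ of $b$ pairs. The number of such choices is at most
$$\binom Nm^N\binom{N^2}{b}=\exp\big(O(\varepsilon N^2\log(1/\varepsilon))\big).$$
Let $\theta$ list the values of $D$ on $B$ and on $X$, together with the values of $r$. For large $N$ it has at most $2\varepsilon N^2$ coordinates.

Let $R_\theta$ consist of the triples $\{x,y,z\}$ with $xy\in B$ and $z\notin Q_x\cup Q_y$ for which
$$\operatorname{excess}\big(D(x,y),F_x(z),F_y(z)\big)>r(x)+r(y).$$
Membership is described by at most nine linear forms in $\theta$ per triple. Apply Lemma 3 with $\delta=\varepsilon^2$, and take a union bound over the choices of $(Z_x)$ and $B$. We get one set $T_2$, of size $O(N^2\varepsilon^{-1}\log(1/\varepsilon))$, that meets every such $R_\theta$ with at least $\varepsilon^2\binom N3$ triples.

Suppose that $D$ has $b$ unreliable pairs, and let $B$ consist of them. By (6), each pair in $B$ contributes more than $3m-2m=m$ triples to $R_\theta$. Hence $|R_\theta|\ge bm/3\ge\varepsilon^2\binom N3$. Again by (6), every triple in $R_\theta$ is violated. So $D$ does not obey $T_2$.

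*Step 4: there are no broken cycles.* Now let $D$ obey $T_1\cup T_2$. Let $W_x$ be a set of $5m$ images nearest to $x$, and let $\bar r(x)\ge r(x)$ be its radius. Let $G$ consist of the reliable pairs with $D(x,y)\ge\max\{\bar r(x),\bar r(y)\}$. It omits at most $\varepsilon N^2+5mN\le11\varepsilon N^2$ unordered pairs. By Lemma 2, it remains to show that $G$ has no 10-broken cycle.

Consider an edge $xy$ of $G$ and a path $P$ in $G$ from $x$ to $y$ with at least two edges. Let $p$ minimize $\bar r$ on $P$, and write $W=W_p$ and $R=\bar r(p)$. Every edge of $P$ has length at least $R$. For an image $a$, let $\mu_a$ be the least number such that fewer than $m$ points of $W$ are farther than $\mu_a$ from $a$. Then $\mu_p\le R$.

We claim that
$$\mu_{a'}\le\mu_a+7D(a,a')\qquad\text{for adjacent vertices }a,a'\text{ of }P.\tag{7}$$
Put $\lambda=\mu_a+5D(a,a')$. The pair $aa'$ is reliable, and $2r(a)+2r(a')\le4D(a,a')$. So at least $5m-m-3m=m$ points $z\in W$ satisfy $D(a',z)\le\lambda$.

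Suppose that $m$ points $z'\in W$ satisfy $D(a',z')>\lambda+2R$. Then $X$ has an edge $zz'$ between the two sets. The triple $\{z,z',p\}$ gives $D(z,z')\le2R$. The triple $\{z,z',a'\}$ then gives $D(a',z')\le\lambda+2R$, a contradiction. Thus $\mu_{a'}\le\lambda+2R$, which proves (7).

Summing (7) from $p$ to both ends of $P$ gives $\mu_x+\mu_y\le2R+7D(P)$. Since $5m>2(m-1)+3m$, some $z\in W$ has $D(x,z)\le\mu_x$ and $D(y,z)\le\mu_y$, with the excess of $\{x,y,z\}$ at most $2r(x)+2r(y)$. Both $2R$ and $r(x)+r(y)$ are at most $D(P)$. Therefore
$$D(x,y)\le2R+7D(P)+2r(x)+2r(y)\le10D(P).\qquad∎$$

### D The extremal examples

A complete tripartite graph with parts of size $b$ has $b^2$ edge-disjoint triangles, namely $(i,j,i+j)$ modulo $b$. We use this twice below.

**Every distortion.** We prove the remaining bounds in Theorems 1.I and 2.I. Let $q=\lfloor1/(17\varepsilon)\rfloor$ and $b=\lfloor N/(3q)\rfloor$. For large $N$ we have $b\ge N/(4q)$. Let $T$ be any set of at most $qN^2/96$ triples.

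Choose at random $q$ disjoint groups of images, each with three parts of size $b$. Put $D=1$ between the middle part of a group and its other two parts. Put $D=3\alpha$ on all other pairs. For each triple of $T$ inside a group, reset its three pairs to $3\alpha$.

A triple that is not inside a group has at most one side of length 1, so it is not violated. Thus $D$ obeys $T$, and $v(D)\le1/q^2=O(\varepsilon^2)$.

Before the resets there are $qb^2\ge N^2/(16q)$ edge-disjoint triples with sides $(1,1,3\alpha)$. No metric $\alpha$-fits all three sides of such a triple. The expected number of resets is at most $|T|/q^2$, and each destroys at most three of these triples. For some choice, at least $N^2/(32q)$ survive. Then $e_\alpha(D)\ge1/(16q)>\varepsilon$. ∎

**Distortion below two.** For a tripartite graph $H$ with parts $V_1,V_2,V_3$, define $D_H=2$ on distinct points of the same part. Between parts, use the following values.

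| Parts | Edge of $H$ | Non-edge |
|---|---|---|
| $V_1,V_2$ or $V_2,V_3$ | 1 | 3 |
| $V_1,V_3$ | 4 | 2 |

Consider a triple with two points in one part. One side equals 2, while the other two differ by at most 2 and sum to at least 2. It is not violated. A triple that meets all three parts is violated only when its sides are $(1,1,4)$. So the violated triples are exactly the triangles of $H$. A metric that $\alpha$-fits all three sides of one must have $4\le2\alpha$, which is false for $\alpha<2$.

A random tripartition keeps each triangle of a graph with probability $2/9$. A graph with $3\varepsilon n^2$ edge-disjoint triangles therefore has a tripartite subgraph $H$ with at least $2\varepsilon n^2/3$ of them. Then $e_\alpha(D_H)\ge4\varepsilon/3$, and $v(D_H)$ is at most the triangle density of the original graph. This proves $\delta_\alpha(\varepsilon)\le\Delta(3\varepsilon)$ for $1\le\alpha<2$ and completes Theorem 1.II.

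For Theorem 2.III, let $|T|\le\varepsilon N^2/(5\Delta(6\varepsilon))$. Fix an $n$-vertex graph with at least $6\varepsilon n^2$ edge-disjoint triangles and triangle density at most $2\Delta(6\varepsilon)$. Pass to a tripartite subgraph as above. Replace each vertex by $\lfloor N/n\rfloor$ copies, and add isolated vertices to reach $N$.

For large $N$, the result has at least $1.2\varepsilon N^2$ edge-disjoint triangles. Its triangles form at most a fraction $3\Delta(6\varepsilon)$ of all triples. By averaging, some relabeling of the vertices places at most $0.6\varepsilon N^2$ triangles in $T$. Delete one edge from each of these, and call the graph $H$. Then
$$D_H\text{ obeys }T\text{ and has at least }0.6\varepsilon N^2\text{ edge-disjoint triples with sides }(1,1,4).\tag{8}$$
Hence $e_\alpha(D_H)\ge1.2\varepsilon>\varepsilon$. ∎

**No distortion.** Let $n=\lfloor N/4\rfloor$, which is at least $N/5$ for large $N$. Number parts $V_1$ and $V_2$ from $1$ to $n$, and part $V_3$ from $1$ to $N-2n$. Put $D=2$ within parts. For $i\in V_1$, $j\in V_2$ and $k\in V_3$, put
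$$D(i,j)=2+\theta(i+j)^2,\qquad D(j,k)=2+\theta(k^2-2jk),\qquad D(i,k)=4+\theta(2ik+\tfrac12).$$
For sufficiently small $\theta>0$, only the inequalities $D(i,k)\le D(i,j)+D(j,k)$ can fail, because all others are strict at $\theta=0$. We have
$$D(i,k)-D(i,j)-D(j,k)=\theta\big(\tfrac12-(i+j-k)^2\big).$$
The violated triples are therefore the $n^2$ edge-disjoint triples with $k=i+j$. So $e_1(D)\ge2/25$ while $v(D)=O(1/N)$. This proves Theorem 1.III.

Now let $T$ contain a fraction $f$ of all triples. Some relabeling leaves at least $(1-f)n^2$ violated triples outside $T$. Repair each violated triple in $T$ by adding $\theta$ to its side $D(i,j)$. For small $\theta$ this creates no violation. The resulting table obeys $T$ and has $e_1\ge2(1-f)/25$. If $T$ forces $e_1\le\varepsilon$, then $f\ge1-13\varepsilon$. This proves Theorem 2.IV. ∎

### E Proof of Theorem 3.II

Let $D$ be any finite dissimilarity, and put $n=\lceil(s+2)^2/\varepsilon\rceil$. Draw $n$ independent images. Their dissimilarities form a table $D'$ on $\{1,\dots,n\}$, which is a metric except with probability at most $n^3v(D)$.

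Run the rule on $D'$, with independent uniform indices for the landmarks and the query pair. It fails with probability at most $\varepsilon+n^3v(D)$. The $s+2$ indices are distinct except with probability at most $\varepsilon$. Given that they are distinct, the corresponding images are independent and uniform, and a failure of the rule on $D$ is also a failure on $D'$.

The rule always returns a metric, so
$$e_\alpha(D)\le2\varepsilon+n^3v(D).$$
It follows that $\varepsilon/n^3\le\delta_\alpha(3\varepsilon)\le\Delta(9\varepsilon)$. The bound on $s$ now follows from (1). ∎

### F Proof of Theorem 4

We write $\|\cdot\|$ for the Euclidean norm over unordered pairs. The next lemma restores the supervised distances after a repair.

**Lemma 4.** *Suppose that $D$ obeys every triple containing a pair from a set $E$. For every metric $d$, there is a metric $d^*$ that equals $D$ on $E$ and satisfies $\|d^*-D\|\le\|d-D\|$.*

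*Proof.* For $ab\in E$, put $\lambda=D(a,b)$. Let $K_{ab}$ be the closed convex set of tables that have value $\lambda$ on $ab$ and obey all triples containing $ab$. We first show that projection onto $K_{ab}$ takes metrics to metrics.

For $x\ne a,b$, write $\sigma_x=d(x,a)+d(x,b)$ and $\tau_x=d(x,a)-d(x,b)$. The projection sets $d(a,b)=\lambda$, replaces $\sigma_x$ by $\max\{\sigma_x,\lambda\}$, and clips $\tau_x$ to $[-\lambda,\lambda]$. Entries remain nonnegative.

Triples that avoid $a$ and $b$ are unchanged, and those that contain both are obeyed. The triples $\{x,y,a\}$ and $\{x,y,b\}$ are both obeyed exactly when
$$|\sigma_x-\sigma_y|+|\tau_x-\tau_y|\le2d(x,y)\le\sigma_x+\sigma_y-|\tau_x+\tau_y|.$$
Both replacements are 1-Lipschitz. The first never decreases its argument, and the second is an odd function. Hence the left side does not increase and the right side does not decrease.

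Starting from $d$, project cyclically onto the sets $K_{ab}$. They all contain $D$, so the distance to $D$ never increases, and the iterates converge to a point of their intersection [7]. Every iterate is a metric, and so is the limit. ∎

*Upper bound.* Put $\eta=\gamma/3$. Take the set $T$ constructed in Section C for $\alpha=1+\eta$ and $\varepsilon=\eta^2$. That construction works for every $N$ and has the stated size.

Let $\Phi$ be the objective of Eq. 2. By strict convexity, the optimal values on unsupervised pairs are unique in each program. Truncation at 1 preserves feasibility and does not increase $\Phi$. So we may assume $d'_F\le1$.

Since $d'_F$ obeys $T$, some metric $d$ $(1+\eta)$-fits it on all but $\eta^2N^2/2$ unordered pairs. We may truncate $d$ at 1 as well. Each fitted pair has error at most $\eta$, and each other pair has error at most 1. Thus $\|d-d'_F\|\le\eta N$.

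Lemma 4, with $E=\mathcal M\cup\mathcal C$, gives a metric $d^*$ that is feasible for Eq. 2 and has $\|d^*-d'_F\|\le\eta N$. The table $d_F$ is feasible for the sampled QP. The first-order optimality condition at $d'_F$ therefore gives
$$\sum_{\{x,y\}\notin\mathcal M\cup\mathcal C}(d_F-d'_F)^2\le\Phi(d_F)-\Phi(d'_F)\le\Phi(d^*)-\Phi(d'_F).$$
Since $\|d'_F-d_I\|\le N$, the last expression is at most $2\eta N^2+\eta^2N^2\le\gamma N^2$.

*Lower bound.* Suppose that $|T|<4\gamma N^2/\Delta(126\gamma)$. Apply (8) with $\varepsilon=21\gamma$. Take $d_I=D_H/4$ and no supervised pairs. Then $d'_F=d_I$.

Each triple in (8) now has excess $1/2$. On its three sides, any metric has total squared error at least $1/12$. Hence
$$\|d_F-d'_F\|^2\ge\frac{0.6\cdot21\,\gamma N^2}{12}>\gamma N^2.\qquad∎$$
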